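\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Ubar}{\overline{\mathbb U}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Stable rational approximation and approximate spectral factorization for $n$D systems in polynomial time for fixed $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

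\begin{document}
\maketitle

\begin{abstract}
The stable part and the spectral factors of a rational function of one variable are rational. For multidimensional ($n$D) systems this fails, and truncating their series may require an order exponential in the bit-size of the data. We prove that, for every fixed $n$, rational approximants of polynomial order exist. Given a rational function over $\Q$ without poles on the unit torus, or a polynomial over $\Q$ without zeros there, we compute its $2^n$ additive parts, respectively spectral factors, to $L$ bits by rational functions without poles in the closed unit polydisc. The running time is polynomial in $L$ and in the dense size of the input. The underlying result is an approximation theorem for Cauchy integrals of semialgebraic functions. It also extends Newman's theorem to the polydisc: every algebraic function that is holomorphic in the polydisc and continuous on its closure is approximated uniformly by structurally stable rational functions of large degree $d$ within $\exp(-d^{\alpha})$, where $\alpha>0$ depends only on $n$. We give applications to stabilization and, for stabilizable plants with at least $n$ inputs, to coprime factorization.
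\end{abstract}

\section{Introduction}

The transfer function of a multidimensional ($n$D) system is structurally stable when its denominator has no zero in the closed unit polydisc
$$\Ubar^n=\{z\in\C^n \mid |z_1|\le1,\dots,|z_n|\le1\}.$$
A polynomial with this property is called \emph{stable}. A \emph{stable fraction} is a quotient of polynomials with a stable denominator, and its \emph{degree} is the larger of their total degrees. We write $\T^n$ for the unit torus.

For $n=1$, many design methods rest on two operations: the splitting of a rational function into a stable and an antistable part, and the spectral factorization of a polynomial. For $n\ge2$ the parts and the factors still exist as holomorphic functions, one for each of the $2^n$ orthants \cite{Pistor,EW}, but in general they are not rational. The classical remedy is to truncate their series. When the singularities lie at distance $\delta$ from $\T^n$, this can require an order proportional to $1/\delta$, which is exponential in the bit-size of the data. Denominators that are products of univariate polynomials do no better (Section~\ref{sec:ex}).

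Bouzidi, Cluzeau, Moroz and Quadrat \cite{BCMQ} showed that an approximate spectral factorization over $\Q$, followed by an exact correction, is enough to compute stabilizing controllers. They factor univariate elimination polynomials, and so they treat zero-dimensional ideals. Their method raises the question whether the approximate splitting can be done directly in $n$ variables at polynomial cost. We show that it can, for every fixed $n$.

Our first contribution is an approximation theorem (Theorems~\ref{thm:core} and~\ref{thm:newman}). The causal part of a semialgebraic function on $\T^n$, of complexity $D$ and bounded by $1$, lies within $\eps$ in $L^2$ of a stable fraction of degree $(D+\log(1/\eps))^{O(1)}$. Hence, when a bounded holomorphic function is approximated in $L^2$, the stability constraint has only a polynomial cost in degree. Moreover, every algebraic function that is holomorphic in the polydisc and continuous on $\Ubar^n$ is approximated uniformly within $\exp(-d^{\alpha})$ by stable fractions of degree $d$, for large $d$, with $\alpha=\alpha(n)>0$. In one variable such rates go back to Newman \cite{Newman}; see \cite{GT} for planar domains. In several variables, the closest work we know is that of Boull\'e, Herremans and Huybrechs \cite{BHH}, who cluster curves of poles near a curve of singularities in a real domain. On the polydisc there is a further obstacle. The polar hypersurfaces must follow the singularities along the boundary without entering the polydisc anywhere, whereas the discriminant of an algebraic function may well pass through it.

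Our second contribution is the resulting algorithm for spectral factorization (Theorem~\ref{thm:spectral}). For data over $\Q$ without singularities on $\T^n$, it computes the $2^n$ additive parts or spectral factors to $L$ bits, as stable fractions over $\Q$, in time polynomial in $L$ and in the dense size of the input. The approximation theorem also applies to stabilization. It gives a polynomial-time form of the polydisc Nullstellensatz of \cite{BMRS}, and coprime factorizations of polynomial degree for stabilizable plants with at least $n$ inputs. All the exponents depend on $n$. We do not estimate them, and the algorithms have not been implemented.

The proof uses a narrow-band decomposition of the Cauchy integral. A component with positive frequencies oscillates, while a semialgebraic function cannot oscillate often. Each component is therefore negligible away from a few real hypersurfaces. We then transfer rational approximants in $n-1$ variables from these hypersurfaces to the whole domain. The degrees stay polynomial because each hypersurface can be described with at most $n$ scales.

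Section~\ref{sec:prelim} sets up a calculus of piecewise rational approximations. Section~\ref{sec:loc} localizes the narrow-band components, and Section~\ref{sec:approx} gives the approximation algorithm. Section~\ref{sec:spec} derives the two results above. Section~\ref{sec:ex} contains examples and the applications to control.

\section{Preliminaries on semialgebraic functions}\label{sec:prelim}

The integer $n$ is fixed, and the number of variables in every polynomial or formula is bounded in terms of $n$. Polynomials are written densely. We identify $\C$ with $\R^2$, use the maximum norm on vectors, and write $C,c$ for positive constants. In algorithmic statements, semialgebraic sets are defined over $\Q$ and a \emph{fraction} is a quotient of polynomials over $\Q(i)$. A fraction is \emph{regular} on a set if its denominator has no zero there.

We use the following classical facts \cite{Collins,BPR}. With a fixed number of variables, quantifier elimination and cylindrical algebraic decomposition, with a formula for each cell, take polynomial time. In particular, there are polynomially many cells. After adjoining derivatives, the cells are analytic manifolds, and each section is a simple root of one of the polynomials. A nonzero real number defined by a formula of size $\ell$ has modulus between $2^{-\ell^{O(1)}}$ and $2^{\ell^{O(1)}}$.

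A \emph{piecewise rational function} is a finite semialgebraic partition with a regular fraction on each piece.

\begin{defn}
Let $f_\iota:X_\iota\to\C$ be functions indexed by binary words $\iota$. Suppose that $f_\iota$ is bounded on bounded sets and that the semialgebraic set $X_\iota$ is computable in polynomial time. The family is \emph{tame} if, given $\iota$ and $L$, one can compute in time $(|\iota|+L)^{O(1)}$ a piecewise rational function within $2^{-L}$ of $f_\iota$ on $X_\iota\cap\{|x|\le2^L\}$.
\end{defn}

We suppress the index. Parameters introduced during a construction are appended to it, and all claims of tameness or polynomial time are uniform in it. Each of our constructions has a bounded number of successive stages, so polynomial bounds are preserved.

The first lemma is a quantitative form of a monotonicity argument from the Yomdin--Gromov parametrization \cite{Gromov}.

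\begin{lem}\label{lem:taylor}
Let $\varphi:\R\to[-M,M]$ be smooth on $(t-s,t+s)$, and suppose that none of $\varphi',\dots,\varphi^{(K+1)}$ changes sign there, where $K\ge1$. Then, for all real $y$,
$$\Big|\varphi(t+y)-\sum_{l<K}\varphi^{(l)}(t)\frac{y^l}{l!}\Big|\le M\,(11|y|/s)^K .$$
\end{lem}
\begin{proof}
For $1\le j\le K$ the function $|\varphi^{(j)}|$ is monotone. Hence $\Delta|\varphi^{(j)}(x)|\le2\sup_{|x'-x|\le\Delta}|\varphi^{(j-1)}(x')|$ as long as we stay in the interval. Using this $l$ times with $\Delta=s/(2l)$ gives $|\varphi^{(l)}(x)|/l!\le M(4e/s)^l$ for $|x-t|<s/2$ and $l\le K$. For $|y|<s/2$, apply Taylor's formula. For $|y|\ge s/2$, bound the terms one by one and sum the geometric series.
\end{proof}

The next lemma is related in spirit to the parametrizations of logarithmic complexity in \cite{Yomdin,BN}. We need approximants in the original variables, so we give a direct proof.

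\begin{lem}\label{lem:tame}
\begin{enumerate}
\item[(a)] Sums of polynomially many tame functions and products of two are tame. If $f$ is tame, so is $f\circ g$ in two cases: when $g$ is a piecewise rational map, computable in polynomial time and bounded on bounded sets; and when $g$ is tame and $f$ is $2^{|\iota|^{O(1)}}$-Lipschitz on a product of closed intervals containing the values of $g$.
\item[(b)] Semialgebraic functions that are bounded on bounded sets, indexed by their formulas, are tame.
\item[(c)] If $f(x,t)$ is tame on $X\times[-B,B]$, then $\int_{-B}^Bf(x,t)\,dt$ is tame on $X$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Pass to a common cylindrical decomposition. In the last case, first project the approximant of $g$ onto the product of intervals.

(b) Let $h$ be real, $|h|\le B$ with $B\ge1$, and let $0<\eps<1$ be a power of two. After a decomposition, $h(x)$ is a root of a polynomial $p(x,\cdot)$ of constant degree $d\ge1$. Splitting further and dividing by the largest coefficient, we may assume that the coefficients are regular fractions whose largest modulus is $1$. Put $a_j(x)=\partial_y^jp(x,h(x))$. Then $a_0=0$, and $2^{-M}\le\max_j|a_j|\le2^M$ for a polynomially bounded $M$.

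Let $\eps_1=2^{-M}\eps^{d+1}(20B)^{-d}$. Cut $[-2^M,2^M]$ into polynomially many rational intervals, each of length at most $(|a|+\eps_1)/100$ for all its points $a$. After another decomposition, each $a_j$ stays in one interval, of midpoint $c_j$ and length $r_j$. Set
$$H_j=(\partial_y^jp-c_j)/r_j\quad(0\le j<d),\qquad H_d=y/(2B).$$
At $y=h(x)$ we have $|H_j|\le1/2$ for all $j$.

We claim that $\max_j|H_j|\ge2$ at every complex $y=h(x)+\Delta$ with $|\Delta|\ge\eps$. This is clear if $|y|\ge4B$. Otherwise $|\Delta|\le5B$, and we choose $l\ge1$ maximizing $|a_l|(4|\Delta|)^l$. Then $|a_l\Delta|\ge\eps_1$ and $|a_{l-1}|\le4|a_l\Delta|$, so $r_{l-1}\le|a_l\Delta|/20$. On the other hand,
$$|\partial_y^{l-1}p(x,y)-a_{l-1}|\ge|a_l\Delta|\Big(1-\sum_{j\ge1}\frac{4^{-j}}{(j+1)!}\Big)\ge0.8\,|a_l\Delta| .$$
Thus $|H_{l-1}|\ge2$, as claimed.

Put $D_\lambda=1+\sum_{j=0}^d\lambda^{j+1}H_j^K$. Fix $x$ and let $y_1,\dots,y_d$ be the roots of $p(x,\cdot)$. By Lagrange interpolation in $\lambda$, for each root at most $d+1$ integers $\lambda\in[1,(d+1)^2]$ violate
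$$|D_\lambda|\ge2^{-M'}\max(1,|H_0|^K,\dots,|H_d|^K),$$
where $M'$ is polynomial in $d$. So some $\lambda$ satisfies this at all the roots. Put $u_j=1/D_\lambda(x,y_j)$ and $u=\max|u_j|$. For a large enough, polynomially bounded $K$, we have $u\ge1/2$ and $|y_j-h(x)|\,|u_j|\le\eps u$ for all $j$.

Let $r=\max_{1\le\nu\le d}|\sum u_j^\nu|^{1/\nu}$. Newton's identities bound the $l$-th elementary symmetric function of the $u_j$ by $r^l$, whence $u\le2r$. So $|\sum u_j^\nu|\ge2^{-d}u^\nu$ for some $\nu\le d$. The number
$$\frac{\sum y_ju_j^\nu}{\sum u_j^\nu}=\frac{\operatorname{Tr}\big(Y\operatorname{adj}(D_\lambda(x,Y))^\nu\big)}{\operatorname{Tr}\big(\operatorname{adj}(D_\lambda(x,Y))^\nu\big)}$$
is then within $d2^d\eps$ of $h(x)$. Here $Y$ is the companion matrix of $p(x,\cdot)$. The right-hand side is a fraction in $x$, computable in polynomial time. There are polynomially many pairs $(\lambda,\nu)$, and quantifier elimination finds where each fraction is regular and accurate.

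(c) Replace $f$ by an approximant $R$, which we may take real and bounded by a number $M$ of polynomial bit-size. Decompose cylindrically, with $t$ last, according to the pieces of $R$ and the signs of $\partial_t^lR$, $l\le K+1$. On a band $\alpha(x)<t<\beta(x)$, discard the two ends of relative length $2^{-K}$. Cut the rest, in fixed rational proportions, into $O(K)$ intervals, each at most $1/22$ as long as its distance to $\{\alpha,\beta\}$. On each of them integrate the Taylor polynomial at the midpoint. By Lemma~\ref{lem:taylor} the total error is $O(MB2^{-K})$. Each band contributes a bounded rational expression in $x,\alpha(x),\beta(x)$, which is a semialgebraic function of polynomial size. Now apply (b) and (a).
\end{proof}

We also need some kernels. Let $S(x)=1/(1+e^{1/x-1/(1-x)})$ on $(0,1)$, with $S=0$ to the left and $S=1$ to the right. This function is of Gevrey class $2$, that is, $|S^{(l)}|\le C^{l+1}l!^2$. It is tame: it is within $2^{-L}$ of a constant near $0$ and $1$, and elsewhere the exponent is $O(L)$, so the exponential can be replaced by a Taylor polynomial. With the convention $k(z)=\frac1{2\pi}\int\hat k(\xi)e^{i\xi z}d\xi$, define $k$ and $k^+$ by
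$$\hat k(\xi)=S(2+\xi/2)\,S(2-\xi/2),\qquad \hat k^+(\xi)=S(4\xi-1)\,S(2-\xi/2).$$
The first multiplier equals $1$ on $[-2,2]$ and is supported in $[-4,4]$. The second equals $1$ on $[1/2,2]$ and is supported in $[1/4,4]$. Repeated integration by parts gives
\begin{equation}\label{eq:kernel}
|k(z)|\le Ce^{4|\Im z|-c|z|^{1/2}}\quad(z\in\C),\qquad |k^+(z)|\le Ce^{-\Im z/4-c|z|^{1/2}}\quad(\Im z\ge-3).
\end{equation}

Both kernels are tame on $|\Im z|\le3$. Indeed, they are negligible for $|z|\ge CL^2$, and for smaller $z$ we can expand $e^{i\xi z}$ and use Lemma~\ref{lem:tame}(c). The same argument applies to any tame, uniformly Gevrey multiplier supported in a fixed box. Convolving such a kernel with a tame function bounded by $2^{|\iota|^{O(1)}}$ gives a function that is tame on the same strip, because the integral can be truncated.

All moments of $k^+$ vanish, as do all moments of $k$ except $\int k=1$. Their $K$-th absolute moments are at most $(CK^2)^K$. Hence there is a constant $C_0$ such that a measurable $\varphi$ as in Lemma~\ref{lem:taylor} satisfies
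\begin{equation}\label{eq:moments}
|k*\varphi(t)-\varphi(t)|\le M2^{-K}\quad\text{and}\quad|k^+*\varphi(t)|\le M2^{-K}\qquad\text{if } s\ge C_0K^2 .
\end{equation}

\section{An effective localization of narrow-band functions}\label{sec:loc}

Put $m=n-1$. We write $(w,\zeta)$ for points of $\C\times\C^m$ and $(t,x)$ for real points. A family of integrable functions $g$ on $\R^n$ is \emph{admissible} if it is tame, bounded by $2^{|\iota|^{O(1)}}$, and has Fourier transforms supported in $[1/2,2]\times[-2,2]^m$. Such a function extends to the entire function
$$g=\kappa*g,\qquad \kappa(w,\zeta)=k^+(w)\,k(\zeta_1)\cdots k(\zeta_m).$$

In this section and the next, $N$ is an integer larger than a suitable constant and than $|\iota|$, with $|g|\le2^N$ on $\R^n$. We put
$$B=2^{N+1},\qquad\eps=2^{-4N}.$$
The letter $P$ denotes a bound $N^{O(1)}$ that may increase from one occurrence to the next. Its exponent depends only on $n$ and on the family. To \emph{compute} means to compute in time $P$.

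\begin{lem}\label{lem:support}
For admissible $g$, one can compute a compact semialgebraic set $\Sigma\subset[-B,B]^n$ and an integer $W\le P$ such that $|g|\le3\eps$ on $[-B,B]^n\setminus\Sigma$ and, for every $x\in\R^m$,
\begin{equation}\label{eq:tube}
\operatorname{meas}\{t \mid (t,y)\in\Sigma\text{ for some } y \text{ with }|y-x|\le1\}\le W .
\end{equation}
\end{lem}
\begin{proof}
Take an approximant $R_0$ within $\eps/2$ of $g$ on $[-B,B]^n$, and let $\Sigma$ be the closure of $\{|R_0|\ge2\eps\}$. Then $|g|>\eps$ on $\Sigma$ and $|g|\le3\eps$ on the rest of the cube.

Let $K=(m+6)N$. Take an approximant $R$ within $2^{-K}$ of $g$ on $[-2B,2B]^n$, extended by zero. For fixed $x$ with $|x|\le B+2$, at most $P$ points cut the $t$-axis into intervals on which $\Re R$ and $\Im R$ are smooth and their first $K+1$ derivatives keep their signs. We have $g(\cdot,x)=k^+*g(\cdot,x)$. So \eqref{eq:moments} gives $|g(t,x)|\le C2^{N-K}$ for all $t\in[-B,B]$ outside a set of measure $P$.

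Now let $|x|\le B+1$, and interpolate $g(t,\cdot)$ on the cube $|y-x|\le1$ at a regular grid of $N^m$ nodes. In each variable the interpolation operator has norm at most $2^N$. By Bernstein's inequality its error on $g$ is at most $2^N4^N/N!$. Telescoping over the variables gives
$$|g(t,y)|\le2^{mN}\big(\max_{\text{nodes }x'}|g(t,x')|+m\,8^N/N!\big).$$
Outside the union of the exceptional sets of the $N^m$ nodes, this is less than $\eps$.
\end{proof}

We next cover $\Sigma$ by neighbourhoods of graphs that involve only a bounded number of scales. Let $k_s(x)=s^{-m}\prod_jk(x_j/s)$.

\begin{defn}
Let $s\in[1,B]$ be a power of two. An \emph{atom of scale $s$} is a function $\psi=k_s*e$, where $e$ is real and tame on $\R^m$ and $|e|\le Ps$. A \emph{tower} is a sum $\Psi=\psi_0+\dots+\psi_l$ of at most $n$ atoms, of scales $s_0\ge\dots\ge s_l$.
\end{defn}

An atom is entire and is real on $\R^m$. On the strip $|\Im\zeta|\le s$ it is tame and satisfies $|\psi|\le Ps$ and $|\nabla\psi|\le P$. In particular, towers are $P$-Lipschitz on $\R^m$.

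\begin{lem}\label{lem:tower}
One can compute a list of towers such that every $(t,x)\in\Sigma$ satisfies $|t-\Psi(x)|\le P$ for some $\Psi$ in the list.
\end{lem}
\begin{proof}
We prove the following by induction on $j\le m$. Let $A\subset\Sigma$ be a semialgebraic set of size $P$ whose projection to $\R^m$ has dimension at most $j$, and let $r\in[1,B]$ be a power of two. Then one can compute a list of towers, each with at most $j+1$ atoms and all scales at least $r$, such that every $(t,x)\in A$ satisfies $|t-\Psi(x)|\le Pr$ for one of them. The lemma is the case $A=\Sigma$, $r=1$.

For $j=0$, the set $A$ consists of at most $P$ vertical intervals, of length at most $W$ by \eqref{eq:tube}. Integer constants, viewed as atoms of scale $B$, suffice.

Let $j\ge1$. Decompose $A$ cylindrically with $t$ last. The bands have height at most $W$, so we may replace them by their middle sections. Pieces whose projection has dimension less than $j$ are covered by induction, and we discard them whenever they appear. Split each remaining base cell according to the $j$ coordinates that give the largest minor of a tangent frame, and decompose again with these coordinates first. We are left with at most $P$ graphs
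$$\Gamma=\{(h(y),\sigma(y)) \mid y\in U\}\subset A .$$
Here $U\subset\R^j$ is open and $\sigma$ is an analytic right inverse of a coordinate projection $\operatorname{pr}:\R^m\to\R^j$. By Cramer's rule the partial derivatives of $\sigma$ are bounded by $1$. Since $h$ is a simple root of a polynomial, its pure partial derivatives of order at most $2N+1$ are semialgebraic of size $P$. After a last subdivision, none of them changes sign on $U$.

Cut a segment $[y,y']\subset U$ into pieces of length at most $1/m$. On each piece $\sigma$ moves by at most $1$, so by \eqref{eq:tube} the values of $h$ form an interval of length at most $W$. Thus
\begin{equation}\label{eq:osc}
|h(y)-h(y')|\le W(1+m|y-y'|).
\end{equation}
Let $A'$ be the set of $(t,x)\in\overline\Gamma$ with $\operatorname{pr}x\notin U$. It is contained in $\Sigma$. Its projection lies in $\overline{\sigma(U)}\setminus\sigma(U)$, and so has dimension less than $j$. For $y\in U$, let $d(y)\le B$ be the distance from $y$ to the complement of $U$. Moving to a nearest boundary point and using \eqref{eq:osc}, we see that $(h(y),\sigma(y))$ is within $P(1+d(y))$ of $A'$.

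Fix a power of two $H=O(N^2)$, with $H\ge4C_0N^2$ and so large that $|k_1|$ has mass at most $2^{-2N}$ outside $\{|x|<H\}$. The points with $d(y)<Hr$ are covered by the list for $(A',r)$.

For the other points, $s\le d(y)<2s$ for a power of two $s\in[Hr,B]$. Some tower $\Psi'$ in the list for $(A',s)$ satisfies $|h(y)-\Psi'(\sigma(y))|\le Ps$. Extend $h$ by zero, and let $e$ be the function $h\circ\operatorname{pr}-\Psi'$ with its values truncated to $[-Ps,Ps]$. It is tame by Lemma~\ref{lem:tame}. By \eqref{eq:osc} we can choose $P$ so that the truncation has no effect on the cube $|x-\sigma(y)|<s$. Then $\psi=k_{s/H}*e$ is an atom of scale $s/H\ge r$, and it depends only on $\Gamma$, $s$ and $\Psi'$. All the functions involved are bounded by $PB$, so
$$\psi(\sigma(y))=\big(k_{s/H}*(h\circ\operatorname{pr})\big)(\sigma(y))-(k_{s/H}*\Psi')(\sigma(y))+O(1).$$

The second convolution equals $\Psi'$, because $k_{s/H}*k_{s'}=k_{s'}$ for $s'\ge s$. The first equals $h(y)+O(1)$. To see this, convolve in one variable at a time and telescope. Apply \eqref{eq:moments}, with $K=2N$ and after rescaling by $s/H$, on the coordinate segments of the cube $|y'-y|<s$. Outside this cube use the bound on the mass of the kernel. Hence $|h(y)-(\Psi'+\psi)(\sigma(y))|\le C$. We add $\Psi'+\psi$ to the list for all $\Gamma$, $s$ and $\Psi'$. The recursion has depth at most $m$, so it takes time $P$.
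\end{proof}

\section{An effective approximation algorithm}\label{sec:approx}

We first work on a product of upper half-planes. Put
$$\cC f(z)=\frac1{(2\pi i)^n}\int_{\R^n}\frac{f(x)\,dx}{\prod_j(x_j-z_j)},\qquad Q_L=\{z\in\C^n \mid |z|\le2^L,\ \Im z_j\ge2^{-L}\text{ for all }j\}.$$
The main result of this section is the following.

\begin{thm}\label{thm:core}
Fix $n$. Let $f$ be tame on $\R^n$ and supported in a cube $|x|\le2^{|\iota|^{O(1)}}$. Given $\iota$ and $L$, one can compute in time $(|\iota|+L)^{O(1)}$ a fraction that is regular on $Q_L$ and within $2^{-L}$ of $\cC f$ there.
\end{thm}

We argue by induction on $n$. For $n=0$ the statement is the definition of a tame constant. From now on we assume it in dimension $m=n-1$. We shall first approximate an admissible function on the narrow cone
$$\cT_\eta=\{(w,\zeta) \mid |w|,|\zeta|\le2^N,\ \Im w\ge0,\ |\Im\zeta|\le\eta\Im w\},$$
where $\eta\in[2^{-N},1]$ is a power of two. Since $\eta$ has $O(N)$ bits, \emph{none of the bounds $P$ depends on $\eta$}. We may therefore impose finitely many conditions $\eta\le1/P$.

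The first lemma extends functions of $\zeta$ from a strip to the cone. It needs a fraction that follows a given gauge $\Lambda$ with relative error at most $\gamma=1/(200N)$.

\begin{lem}\label{lem:ext}
Let $s\in[2^{-N},B]$ be a power of two, let $V\le P$ be a positive integer, and let $\eta\le1/(1000N^2V)$. Let $\Lambda:\cT_\eta\to\C$ satisfy $\Im\Lambda\ge\Im w$ and $s\le|\Lambda|\le2^{2N}$. Suppose given a fraction $F$ of size $P$, regular on $\cT_\eta$, with $|F-\Lambda|\le\gamma|\Lambda|$. Then one can compute a fraction $\theta$, regular on $\cT_\eta$, with
\begin{equation}\label{eq:theta}
|\theta|\le50N|\Lambda|,\qquad\Im\theta\ge|\Lambda|-500N^2Vs,\qquad \eta|\theta|\le2^{-5N}s\ \text{ where }|\Lambda|\le Vs .
\end{equation}
Moreover, there is a linear operator $\cE$ that sends each bounded holomorphic function $a$ on the closed strip $|\Im\zeta|\le s$ to a function on $\cT_\eta$, with the following properties. Norms are suprema over the strip.
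\begin{enumerate}
\item[(i)] $|\cE a|\le P\|a\|$.
\item[(ii)] Where $|\Lambda|\le Vs$, we have $|\Im\zeta|\le s/2$ and $|\cE a(w,\zeta)-a(\zeta)|\le\eps\|a\|$.
\item[(iii)] $|\cE a(w,\zeta)-a(\Re\zeta)|\le\eps\|a\|+\eta P\|\nabla a\|\,|\Lambda|$ everywhere.
\item[(iv)] If $a$ is tame on the strip, one can compute a fraction that is regular on $\cT_\eta$ and within $\eps$ of $\cE a$.
\end{enumerate}
\end{lem}
\begin{proof}
We use geometrically spaced poles, as in Newman's construction. Put
$$\tau(u)=\sum_{l=-2N}^{2N}\frac{2^liu}{u+2^li}.$$
At $u=\Lambda$, each term has modulus at most $|\Lambda|$ and imaginary part at least $2^l|\Lambda|^2/(|\Lambda|+2^l)^2$. For the term with $|\Lambda|\le2^l<2|\Lambda|$, this is at least $2|\Lambda|/9$. On the disc $|u-\Lambda|\le|\Lambda|/2$ each term has derivative at most $4$ in modulus, so $|\tau(F)-\tau(\Lambda)|\le|\Lambda|/10$. Hence $\rho=10\,\tau(F)$ is regular on $\cT_\eta$, with $\Im\rho\ge|\Lambda|$ and $|\rho|\le50N|\Lambda|$. Set
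$$\theta=\rho\,\Big(\frac{\rho}{\rho+iR}\Big)^{5N},\qquad R=100NVs .$$
The quotient has modulus at most $1$, so $|\theta|\le|\rho|$ and $|\theta-\rho|\le5NR$. It has modulus at most $1/2$ where $|\Lambda|\le Vs$. This gives \eqref{eq:theta}.

For $v\in\{\pm1\}^m$, with componentwise products and $\mathbf 1=(1,\dots,1)$, put
$$f_v(x)=a(vx-isv)\,1_{|x|\le2^{8N}},\qquad a_v(\zeta)=\cC f_v(v\zeta+is\mathbf 1).$$
Consider $a_v$ on the convex set $\Omega_v=\{|\zeta|\le2^{3N},\ v_j\Im\zeta_j\ge-s/2\text{ for all }j\}$. There each factor of the truncated Cauchy kernel has $L^1$ norm $O(N)$, and its derivative has $L^1$ norm $O(1/s)$. Therefore
$$|a_v|\le P\|a\|,\qquad|\nabla a_v|\le P\|a\|/s,\qquad|\nabla a_v|\le P(\|\nabla a\|+2^{-8N}\|a\|),$$
the last bound by an integration by parts. Now apply Cauchy's formula to $a$ on the product of the rectangles $|\Re\zeta_j|\le2^{8N}$, $|\Im\zeta_j|\le s$. The terms that use only horizontal sides are the $a_v$. Estimating the other terms gives
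$$\Big|a-\sum_va_v\Big|\le P2^{-7N}\|a\|\quad\text{on }\bigcap_v\Omega_v .$$

Define
$$\cE a(w,\zeta)=\sum_va_v\big(\zeta+\eta\,\theta(w,\zeta)\,v\big).$$
The argument of $a_v$ lies in $\Omega_v$, because
$$v_j\Im\zeta_j+\eta\Im\theta\ge\eta\,(-\Im w+|\Lambda|-500N^2Vs)\ge-s/2 .$$
This proves (i). Where $|\Lambda|\le Vs$, we have $|\Im\zeta|\le\eta Vs\le s/2$, and the argument is within $2^{-5N}s$ of $\zeta$. The first gradient bound then gives (ii). In general the argument is within $51N\eta|\Lambda|$ of $\Re\zeta$, and the second gradient bound gives (iii). For (iv), apply Theorem~\ref{thm:core} in dimension $m$ to each $f_v$ with $L=5N$, and substitute $v\zeta+(\eta\theta+is)\mathbf 1$, which lies in $Q_{5N}$.
\end{proof}

The fraction $F$ is built with the same lemma, one atom at a time.

\begin{lem}\label{lem:gauge}
Let $\Psi$ be a tower, let $s\in[2^{-N},1]$ be a power of two, and put $\Lambda=w-\Psi(\Re\zeta)+is$. If $\eta\le1/P$, one can compute a fraction $F$, regular on $\cT_\eta$, with $|F-\Lambda|\le\gamma|\Lambda|$.
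\end{lem}
\begin{proof}
Let $\Psi=\psi_0+\dots+\psi_l$ have scales $s_0\ge\dots\ge s_l$. Put $s_{l+1}=s$ and
$$\Psi_j=\psi_0+\dots+\psi_{j-1},\qquad\Lambda_j=w-\Psi_j(\Re\zeta)+is_j .$$
We construct $F_j$ with $|F_j-\Lambda_j|\le\gamma|\Lambda_j|$, starting from $F_0=\Lambda_0=w+is_0$.

Given $F_j$, choose $V\le P$ with $|\Lambda_{j+1}-\Lambda_j|\le Vs_j/2$. Apply Lemma~\ref{lem:ext} with $s_j,V,\Lambda_j,F_j$ to $a=\Psi_{j+1}$. On the strip $|\Im\zeta|\le s_j$ this function is tame, with $\|a\|\le PB$ and $\|\nabla a\|\le P$. Let $E$ be the fraction given by (iv), and put $F_{j+1}=w-E+is_{j+1}$. Then $|F_{j+1}-\Lambda_{j+1}|=|E-a(\Re\zeta)|$.

Where $|\Lambda_j|\le Vs_j$, use (ii) and $|a(\zeta)-a(\Re\zeta)|\le P\eta\Im w$. Elsewhere $|\Lambda_j|\le2|\Lambda_{j+1}|$, and we use (iii). In both cases
$$|F_{j+1}-\Lambda_{j+1}|\le P2^{-3N}+\eta P|\Lambda_{j+1}|\le\gamma|\Lambda_{j+1}|$$
if $\eta\le1/P$. There are at most $n$ steps, so $F=F_{l+1}$ is computed in time $P$.
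\end{proof}

\begin{prop}\label{prop:cone}
For admissible $g$, one can compute $\eta_0\ge1/P$, depending only on $N$ and on the family, and a fraction that is regular on $\cT_{\eta_0}$ and within $2^{-N}$ of $g$ there.
\end{prop}
\begin{proof}
Use Lemma~\ref{lem:tower} and piecewise rational approximants of the towers to partition $\Sigma$ into semialgebraic sets $A_\Psi$ on which $|t-\Psi(x)|\le P$. Put $g_\Psi=\kappa*(1_{A_\Psi}g)$. For $16m\eta\le1$, \eqref{eq:kernel} gives
\begin{equation}\label{eq:kappa}
|\kappa(w-t,\zeta-x)|\le C\exp(-c|w-t|^{1/2}-c|\zeta-x|^{1/2})
\end{equation}
on $\cT_\eta$, and also when $\Im w\ge-3$ and $|\Im\zeta|\le1$. By Lemma~\ref{lem:support}, $|g-\sum g_\Psi|\le C\eps$ on $\cT_\eta$. So it suffices to approximate each $g_\Psi$ within $P2^{-2N}$.

\emph{Straightening.} Choose a power of two $s$ with $1/P\le s\le1$ such that $|\Im\Psi|\le1/2$ on $|\Im\zeta|\le s$. Put $\Lambda=w-\Psi(\Re\zeta)+is$ and
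$$G(u,\zeta)=g_\Psi(u+\Psi(\zeta),\zeta)\qquad(\Im u\ge-2,\ |\Im\zeta|\le s).$$
For $(t,x)\in A_\Psi$ we have $|\Lambda|\le|w-t|+P(1+|\zeta-x|)$. The same bound holds for $|u|$ when $w=u+\Psi(\zeta)$. So \eqref{eq:kappa} yields
\begin{equation}\label{eq:decay}
|G(u,\zeta)|\le C2^Ne^{-(|u|/P)^{1/2}},\qquad|g_\Psi|\le C2^Ne^{-(|\Lambda|/P)^{1/2}}\ \text{ on }\cT_\eta .
\end{equation}

The map $\phi(u)=(u-i)/(u+3i)$ sends $\Im u>-1$ onto the unit disc. Expand $G=\sum_{l\ge0}a_l(\zeta)\phi(u)^l$, where
$$a_l(\zeta)=\frac1{2\pi i}\int_{\Im u=-1}G(u,\zeta)\,\phi(u)^{-l-1}\phi'(u)\,du .$$
Move the contour to $\Im u=-2$, where $|\phi|^2=1+8/(1+(\Re u)^2)$. Use \eqref{eq:decay} for $|\Re u|\ge l^{2/5}$, and the factor $\phi^{-l-1}$ elsewhere. This gives $\|a_l\|\le C2^N\exp(-l^{1/5}/P)$. So the terms with $l\le l_0$, for some $l_0\le P$, approximate $G$ within $\eps$ for all $\Im u\ge-1$. These $a_l$ are tame on the strip by Lemma~\ref{lem:tame}.

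\emph{A rational substitute for $u$.} Choose $V\le P$ with $Vs\ge8$ such that the two bounds in \eqref{eq:decay} are at most $\eps$ for $|u|\ge Vs/4$ and for $|\Lambda|\ge Vs$, respectively. Lemmas~\ref{lem:gauge} and~\ref{lem:ext} provide $\theta$ and $\cE$ for $s,V,\Lambda$. Let $E$ and $E_l$ be the fractions that (iv) gives for $\Psi$ and $a_l$. By (iii) there is an integer $P_1\le P$ with $|E-\Psi(\Re\zeta)|\le1/2+\eta P_1|\Lambda|$. Put
$$U=w-E+\eta P_1\theta .$$
If $\eta\le1/P$, then \eqref{eq:theta} gives, on all of $\cT_\eta$,
$$\Im U\ge-\tfrac12-500\,\eta P_1N^2Vs\ge-1,\qquad|U-\Lambda|\le2+|\Lambda|/2 .$$

\emph{The approximant.} The fraction $R=\sum_{l\le l_0}E_l\,\phi(U)^l$ is regular on $\cT_\eta$, and $|\phi(U)|\le1$ there. Fix $(w,\zeta)\in\cT_\eta$ and let $u=U(w,\zeta)$. By linearity and (i), $R(w,\zeta)$ is within $P\eps$ of $\cE[G(u,\cdot)](w,\zeta)$.

If $|\Lambda|>Vs$, then $|u|\ge Vs/4$. So both $R$ and $g_\Psi$ have modulus at most $P\eps$ at this point.

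If $|\Lambda|\le Vs$, then by (ii) the value $\cE[G(u,\cdot)](w,\zeta)$ is within $C2^N\eps$ of $G(u,\zeta)$. Also $|u-(w-\Psi(\zeta))|\le P2^{-3N}$, by (ii) and \eqref{eq:theta}. Cauchy's estimate gives $|\partial_uG|\le C2^N$ on $\Im u\ge-1$. Thus $R(w,\zeta)$ is within $P2^{-2N}$ of $G(w-\Psi(\zeta),\zeta)=g_\Psi(w,\zeta)$.

We take for $\eta_0$ the largest power of two that meets the conditions $\eta\le1/P$ imposed above.
\end{proof}

It remains to split $\cC f$ into admissible functions whose cones contain $Q_L$.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
We have
$$\cC f(z)=(2\pi)^{-n}\int_{(0,\infty)^n}\hat f(\xi)e^{i\xi\cdot z}d\xi,\qquad|\hat f|\le\|f\|_{L^1}\le2^{|\iota|^{O(1)}} .$$
There is $M=(|\iota|+L)^{O(1)}$ such that, for $z\in Q_L$, the integral of $|\hat f(\xi)e^{i\xi\cdot z}|$ over the part of the orthant outside $[2^{-M},2^M]^n$ is at most $2^{-L-1}$.

For $\eta=2^{-q}$, consider the grid of numbers $2^e(1+l\eta)$, with integers $e$ and $0\le l<1/\eta$. If $a^-<a<a^+$ are consecutive in it, put
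$$b_a(y)=S\Big(\frac{y-a^-}{a-a^-}\Big)-S\Big(\frac{y-a}{a^+-a}\Big).$$
These nonnegative functions sum to $1$ on $(0,\infty)$. Let $\beta_\lambda$ be the corresponding functions for the grid of powers of two. Consider the multipliers
$$\beta_\lambda(\xi_1)\prod_{j=2}^nb_{a_j}(\xi_j/\xi_1),\qquad 2^{-M}\le\lambda\le2^M,\quad2^{-2M}\le a_j\le2^{2M}.$$
There are $O(M^n\eta^{-m})$ of them. Their sum lies between $0$ and $1$, and equals $1$ on $[2^{-M},2^M]^n$. So the functions obtained by applying them to $f$ sum to $\cC f$ within $2^{-L-1}$ on $Q_L$.

For each multiplier make the dual linear changes of variables
$$\xi_1=\lambda\tau,\quad\xi_j=\lambda a_j(\tau+\eta\,\omega_{j-1});\qquad w=\lambda\Big(z_1+\sum_{j\ge2}a_jz_j\Big),\quad\zeta_{j-1}=\eta\lambda a_jz_j .$$
The multiplier becomes
$$\beta_1(\tau)\prod_{j=2}^n\Big[S\Big(1+\frac{\omega_{j-1}}{c_j^-\tau}\Big)-S\Big(\frac{\omega_{j-1}}{c_j^+\tau}\Big)\Big],\qquad c_j^\pm=\frac{|a_j^\pm-a_j|}{\eta a_j}\in[\tfrac12,1].$$
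It is supported in $[1/2,2]\times[-2,2]^m$, and it is tame and Gevrey uniformly in all the parameters. In the variables $(w,\zeta)$, the components of $f$ therefore form a single admissible family, indexed by $(\iota,L,\lambda,a_2,\dots,a_n,\eta)$. This index has length $O(|\iota|+L+M+q)$. Furthermore, $\Im z_j\ge0$ for all $j$ implies $|\Im\zeta|\le\eta\Im w$.

Choose $N=(|\iota|+L)^{O(1)}$ so large that, for every $q\le\sqrt N$, the following hold: $N$ is as required in Section~\ref{sec:loc} for all the components, the image of $Q_L$ lies in $\cT_\eta$, and there are at most $2^{N-L-1}$ components. Now take $\eta=\eta_0$ from Proposition~\ref{prop:cone}. This is allowed, because it corresponds to $q=O(\log N)$. There are then only polynomially many components, and the sum of their approximants is the required fraction.
\end{proof}

\begin{cor}\label{cor:disc}
Fix $n$, and let a rational $\delta\in(0,1)$ be part of the index. Let $u$ be tame and continuous on $(1+\delta)\Ubar^n$, and holomorphic in its interior. Then one can compute in time $(|\iota|+L)^{O(1)}$ a stable fraction within $2^{-L}$ of $u$ on $\Ubar^n$. If $u$ has real Taylor coefficients, the fraction can be taken over $\Q$.
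\end{cor}
\begin{proof}
The stable fractions $y_j=i(1+\delta+z_j)/(1+\delta-z_j)$ map the larger polydisc onto a product of upper half-planes. They map $\Ubar^n$ into $Q_{L'}$ with $L'=O(\log(2/\delta))$. The function $u\prod(y_j+i)^{-1}$ is the Cauchy integral of its boundary values, which are tame. Truncating these to $|x|\le2^{L''}$, with $L''$ polynomial, changes the integral on $Q_{L'}$ by less than the required error. Apply Theorem~\ref{thm:core} with sufficient precision and multiply by $\prod(y_j+i)$. In the real case, average the result with the fraction whose coefficients are conjugate.
\end{proof}

The procedure {\tt StableApproximation} below lists the steps in the order in which they are run.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm} {\tt StableApproximation}

{\bf Input:} $u$, $\delta$ and $L$ as in Corollary~\ref{cor:disc}.

{\bf Output:} A stable fraction within $2^{-L}$ of $u$ on $\Ubar^n$.

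$\diamond$ Pass to half-planes and split the Cauchy integral into admissible components $g$.

$\diamond$ For each $g$, compute $\Sigma$ and its towers (Lemmas~\ref{lem:support} and~\ref{lem:tower}).

$\diamond$ For each tower, compute $F$, $\theta$, $U$ and the $E_l$, using Theorem~\ref{thm:core} in $n-1$ variables.

$\diamond$ Add up the fractions $\sum_lE_l\,\phi(U)^l$ and undo the changes of variables and of function.
}}

\section{Stable approximation and spectral factorization}\label{sec:spec}

For $h\in L^2(\T^n)$, let $\cS h=\sum_{\nu\in\mathbb N^n}\hat h(\nu)z^\nu$ be its causal part, or Szeg\H o projection. We say that $h$ has \emph{complexity at most $D$}, where $D\ge2$, if its graph is defined by sign conditions on at most $D$ polynomials of degree at most $D$. These polynomials may have arbitrary real coefficients. From here on, $\eps$ is an arbitrary number in $(0,1/2)$.

\begin{thm}\label{thm:newman}
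For every $n$ there are constants $c_n,\alpha_n>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $h:\T^n\to\C$ has complexity at most $D$ and $|h|\le1$, there is a stable fraction $r$ of degree at most $(D+\log(1/\eps))^{c_n}$ with $\|\cS h-r\|_{L^2(\T^n)}\le\eps$.
\item[(b)] Let $f$ be holomorphic and bounded by $1$ in the open polydisc. Suppose that some rational function of degree at most $D$, with any polar set, is within $\eps$ of $f$ in $L^2(\T^n)$. Then a stable fraction of degree at most $(D+\log(1/\eps))^{c_n}$ is within $2\eps$ of $f$ in $L^2(\T^n)$.
\item[(c)] Let $f$ be continuous on $\Ubar^n$, holomorphic inside, and algebraic over $\C(z)$. For all large $d$ there is a stable fraction $r$ of degree at most $d$ with $|f-r|\le\exp(-d^{\alpha_n})$ on $\Ubar^n$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $h$ be as in (a), and let $\delta\le1/2$ be a power of two. We first show that $\cS h((1-\delta)z)$ is within $\delta$, uniformly on $\Ubar^n$, of a stable fraction of degree $(D+\log(1/\delta))^{O(1)}$.

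Parametrize each circle by the two arcs $\pm(1+it)/(1-it)$, $|t|\le1$. In each chart write
$$\Re h(t)=-1+\int_{-1}^11_{\{y<\Re h(t)\}}\,dy ,$$
and similarly for $\Im h$. The set $\{y<\Re h(t)\}$ is defined by $D^{O(1)}$ nonzero polynomials of degree at most $D'=D^{O(1)}$. Normalize each so that its largest coefficient has modulus $1$. By the multivariate Remez inequality \cite{BG}, such a polynomial has modulus at most $\mu$ only on a subset of $[-1,1]^{n+1}$ of measure at most $C\mu^{1/D'}$. Rounding the coefficients to $(D+\log(1/\delta))^{O(1)}$ bits therefore replaces $h$ by a function $h'$ with $\|h-h'\|_{L^1}\le\delta^{n+1}/2$. By Lemma~\ref{lem:tame}, $h'$ is tame, with the rounded formulas as index. Cauchy's formula shows that $\cS h'((1-\delta)z)$ is tame on $(1+\delta/2)\Ubar^n$, and that it is within $\delta/2$ of $\cS h((1-\delta)z)$ on $\Ubar^n$. Corollary~\ref{cor:disc} proves the claim. It is applied to a single family, so the exponent depends only on $n$.

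(a) On each coordinate circle, $h$ has total variation at most $V=D^{O(1)}$. Hence $\sum_{|\nu|>M}|\hat h(\nu)|^2\le CV^2/M$, and
$$\|\cS h-\cS h((1-\delta)\,\cdot)\|_{L^2}\le CVM^{-1/2}+nM\delta .$$
Take $M=\delta^{-2/3}$ and $\delta$ of the order of $(\eps/CV)^3$.

(b) Project the values of the rational function onto the closed unit disc, and use the value $0$ where it is undefined. This gives a function $h$ of complexity $D^{O(1)}$ with $\|f-h\|_{L^2}\le\eps$. The operator $\cS$ is a contraction that fixes $f$, so (a) applies.

(c) The function $f$ is a continuous root of a polynomial, so it is semialgebraic. By the \L ojasiewicz inequality it is H\"older continuous on $\Ubar^n$, with some exponent $\beta\in(0,1]$. Apply the claim to a constant multiple of $f|_{\T^n}$. We get the error $C_f\delta^\beta$ with degree at most $(C_f+\log(1/\delta))^{c_n}$. Any $\alpha_n<1/c_n$ will do.
\end{proof}

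For $v\in\{\pm1\}^n$, write $z^v$ for the point $(z_1^{v_1},\dots,z_n^{v_n})$.

\begin{thm}\label{thm:spectral}
Fix $n$. Let $p,q\in\Q[z_1,\dots,z_n]$, where $p$ has no zero on $\T^n$. In time polynomial in $L$ and in the dense size of $p$ and $q$, one can compute:
\begin{enumerate}
\item[(a)] stable fractions $a_v\in\Q(z)$ such that, on $\T^n$,
$$\Big|\frac{q(z)}{p(z)}-\sum_va_v(z^v)\Big|\le2^{-L};$$
\item[(b)] integers $\nu_1,\dots,\nu_n$ and quotients $r_v\in\Q(z)$ of two stable polynomials such that, on $\T^n$,
$$\Big|\frac{z_1^{\nu_1}\cdots z_n^{\nu_n}\prod_vr_v(z^v)}{p(z)}-1\Big|\le2^{-L}.$$
\end{enumerate}
\end{thm}
\begin{proof}
Quantifier elimination gives a power of two $\delta\le1/2$, of polynomial bit-size, such that $|p|\ge\delta$ on the polyannulus $\mathbb A=\{(1+2\delta)^{-1}\le|z_j|\le1+2\delta\text{ for all }j\}$.

Let $f$ be holomorphic near $\mathbb A$ and tame on $\mathbb A$, with real Laurent coefficients. Group the terms of its Laurent series by orthants, counting a zero exponent as positive. This gives $f(z)=\sum_vf_v(z^v)$, where $f_v$ is a Cauchy integral of $f$ over the torus $|\zeta_j|=(1+2\delta)^{v_j}$. By Lemma~\ref{lem:tame}, $f_v$ is tame on $(1+\delta)\Ubar^n$, and on $\Ubar^n$ it satisfies
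\begin{equation}\label{eq:laurent}
|f_v|\le(C\log(1/\delta))^n\sup_{\mathbb A}|f| .
\end{equation}
Corollary~\ref{cor:disc} approximates each $f_v$ by a stable fraction $a_v$ over $\Q$. With $f=q/p$ this proves (a).

For (b), let $\nu_j$ be the winding number of $p$ in the variable $z_j$. It is an integer given by an integral, so Lemma~\ref{lem:tame}(c) computes it. Let $f$ be the logarithm of $p(z)z_1^{-\nu_1}\cdots z_n^{-\nu_n}/p(\mathbf 1)$ on $\mathbb A$ that vanishes at $\mathbf 1$. Join $\mathbf 1$ to $z$ by changing one coordinate at a time, first along an arc of the unit circle and then along a radius. The form $df$ is rational, so integrating it along this path shows that $f$ is tame.

The real part of $f$ is polynomially bounded. So is its imaginary part, because along each arc or segment every linear factor of $p$ in the moving variable changes its argument by at most $2\pi$. By \eqref{eq:laurent}, the $f_v$ and their approximants $a_v$ are bounded on $\Ubar^n$ by a polynomially bounded number $M$. Let $r_v$ be the Taylor polynomial of the exponential, of order $C(M+L)$, evaluated at $a_v$. With sufficient precision in $a_v$, we get $|r_ve^{-f_v}-1|\le2^{-L-n-1}$ on $\Ubar^n$. In particular $r_v$ has no zero there. Finally, multiply one of the $r_v$ by $p(\mathbf 1)$.
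\end{proof}

\section{Examples and applications}\label{sec:ex}

A simple example shows why the denominators must mix the variables. Consider
$$f(z_1,z_2)=\frac1{1+\delta-z_1z_2}=\sum_{l\ge0}(1+\delta)^{-l-1}(z_1z_2)^l .$$
Its matrix of Taylor coefficients is diagonal. A stable fraction of degree $d$ with a denominator $q_1(z_1)q_2(z_2)$, and in particular a polynomial, has a coefficient matrix of rank at most $d+1$. Its $L^2$ distance to $f$ is therefore at least $(\sum_{l>d}(1+\delta)^{-2l-2})^{1/2}$. For small $\delta$, even an error below $1$ requires $d\ge c/\delta$. For $f=(1-z_1z_2)^{1/2}$ the same argument gives an error of at least $c/d$, to be compared with Theorem~\ref{thm:newman}(c). In the other direction, Newman's lower bound \cite{Newman}, applied to $(1-z_1)^{1/2}$, shows that $\alpha_n\le1/2$. So a geometric rate is impossible in general.

We now turn to stabilization. A plant is internally stabilizable exactly when its reduced minors have no common zero in $\Ubar^n$, and a controller is obtained from a stable polynomial in the ideal they generate \cite{Lin}. Such a polynomial exists by \cite{BMRS}, and constructions for special classes of ideals are given in \cite{LLGX,BCMQ}. Corollary~\ref{cor:disc} turns Berndtsson's division formula into a construction for every ideal.

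\begin{cor}\label{cor:nss}
Fix $n$. Given $p_1,\dots,p_\ell\in\Q[z]$ without common zeros in $\Ubar^n$, one can compute in polynomial time $b_1,\dots,b_\ell\in\Q[z]$ such that $\sum b_lp_l$ is stable.
\end{cor}
\begin{proof}
Compute a rational $\delta\in(0,1)$ such that $\Phi=\sum|p_l|^2\ge\delta$ on $(1+3\delta)\Ubar^n$. Write $p_l(\zeta)-p_l(z)=\sum_jh_{lj}(\zeta,z)(\zeta_j-z_j)$ with polynomials $h_{lj}$, and put
$$g_0=\sum_l\frac{p_l(z)\overline{p_l(\zeta)}}{\Phi(\zeta)},\qquad\omega=\frac1{2\pi i}\sum_{l,j}\frac{\overline{p_l(\zeta)}\,h_{lj}}{\Phi(\zeta)}\,d\zeta_j .$$
Let $\chi(\zeta_j)$ be continuous and piecewise linear in $|\zeta_j|^2$, equal to $1$ for $|\zeta_j|\le1+2\delta$ and to $0$ for $|\zeta_j|\ge1+3\delta$. The weighted Cauchy formula \cite{Berndtsson,Andersson} states that, for $|z|\le1+\delta$,
$$1=\int_{\C^n}(g_0+\bar\partial_\zeta\omega)^{n+1}\wedge\bigwedge_{j=1}^n\Big(\chi(\zeta_j)-\frac{\bar\partial\chi(\zeta_j)\wedge d\zeta_j}{2\pi i(\zeta_j-z_j)}\Big),$$
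where the component of bidegree $(n,n)$ is integrated. The formula passes from smooth to Lipschitz $\chi$ by regularization.

Every term of that component contains the factor $g_0$. Expanding one such factor gives $1=\sum p_lu_l$, where the $u_l$ are holomorphic near $(1+\delta)\Ubar^n$. Up to a power of $\pi$, they are integrals of bounded piecewise rational functions, so they are tame. Averaging $u_l(z)$ with $\overline{u_l(\bar z)}$ makes their Taylor coefficients real. Corollary~\ref{cor:disc} gives fractions $b_l/b$ over $\Q$, with $b$ stable, such that $|\sum p_lb_l/b-1|\le1/2$ on $\Ubar^n$. Hence $\sum b_lp_l$ is stable.
\end{proof}

By a theorem of Deligne, reported in \cite{KKT}, finitely generated projective modules over the ring of stable fractions are free. Stabilizable plants therefore have coprime factorizations. We can bound their degree when there are enough inputs.

\begin{cor}\label{cor:coprime}
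Fix $n$. Let $G\in\Q(z)^{q\times r}$ be an internally stabilizable plant with $r\ge n$ inputs. Then $G=N_rD_r^{-1}$, where $N_r$ and $D_r$ are matrices over $\Q[z]$ whose degree is polynomial in the dense size of $G$, and $\binom{N_r}{D_r}$ has rank $r$ at every point of $\Ubar^n$.
\end{cor}
\begin{proof}
Let $A$ be the ring of stable fractions over $\Q$. Write $G=D_0^{-1}N_0$ with polynomial matrices, and let $M\subset F_{-1}=\Q[z]^{q+r}$ be the kernel of $(D_0\ \ {-N_0})$. Stabilizability implies that $A\otimes M$ is a direct summand of $A^{q+r}$ of rank $r$ \cite{Quadrat}.

Homogenize the matrix, take a minimal graded resolution of its kernel, and dehomogenize. This gives a free resolution $d_j:F_j\to F_{j-1}$ of $M=\operatorname{im}d_0$, of length at most $n+1$. For fixed $n$, the syzygies of a polynomial matrix are generated in a degree polynomial in its format and its degree \cite{Hermann}. They are found by linear algebra over $\Q$, so all the $d_j$ have polynomial size.

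Over $A$ the resolution splits, so each $d_j$ has constant rank on $\Ubar^n$. For each minor $\mu$ of that order, Cramer's rule gives a polynomial matrix $Y$ with $d_jYd_j=\mu\,d_j$. Polynomially many of these minors span all of them over $\Q$, and they have no common zero in $\Ubar^n$. Corollary~\ref{cor:nss} thus gives matrices $h_j$ over $A$, of polynomial degree, with $d_jh_jd_j=d_j$.

Over $A$, define $U:\bigoplus_{j\ge0}F_{2j}\to\bigoplus_{j\ge0}F_{2j+1}$ by
$$(Ux)_{2j+1}=h_{2j+1}(1-h_{2j}d_{2j})x_{2j}+d_{2j+2}x_{2j+2}.$$
We have $F_j=\ker d_j\oplus\operatorname{im}(h_jd_j)$. So at each point of $\Ubar^n$ the map $U$ is onto, and $x\mapsto d_0x_0$ is injective on its kernel $\operatorname{im}(h_0d_0)$, which has dimension $r$.

Clear the stable denominators of $U$, and add a small generic constant matrix over $\Q$. The result $U'$ keeps both properties on $\Ubar^n$. Matrices of deficient rank have codimension $r+1>n$, so $U'$ has full rank on all of $\C^n$. By the effective Quillen--Suslin theorem \cite{CCD}, the kernel of such a matrix, with $a$ rows and degree $d$, has a basis over $\Q[z]$ of degree $(a(d+1))^{O(n)}$. The image of this basis under $x\mapsto d_0x_0$ is a matrix $\binom{N_r}{D_r}$ of rank $r$ on $\Ubar^n$, with $D_0N_r=N_0D_r$. This forces $\det D_r\ne0$ and $G=N_rD_r^{-1}$.
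\end{proof}

\begin{remark}
By transposition, a stabilizable plant with at least $n$ outputs has a left coprime factorization of polynomial degree. We do not know whether the restriction on the number of inputs or outputs can be removed, nor whether $\alpha_n$ can be taken arbitrarily close to $1/2$ for $n\ge2$.
\end{remark}

\end{document}
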